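# Variance Analysis of Enforced Causality in Open-loop Subspace Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parsimonious subspace identification method (PARSIM) deletes the non-causal input terms from the classical subspace regression, and is commonly reported to be more accurate as a result. This paper computes what the deletion does to the variance. The two errors share a common part and differ in a term that correlates innovations with later inputs. PARSIM does not remove this term but replaces it by a triangular truncation. For generic systems, either the two regressions are asymptotically equivalent or neither dominates the other. For single-output systems with second-order autoregressive inputs, two determinants decide which gives better MOESP type pole estimates, whatever the weighting and future horizon. Within CVA, PARSIM can be worse by an arbitrarily large factor. Innovation estimation, devised for closed-loop data, removes the term and dominates both methods in open loop. With a suitable weighting, it attains the Cramér–Rao bound for the poles of single-output systems under colored inputs.

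## I. Introduction

Subspace identification methods (SIMs) build a state-space model from a regression, a weighted singular value decomposition (SVD) and a realization step. The classical methods CVA, N4SID and MOESP [2], [3] regress a window of future outputs on the past and on the whole window of future inputs. Some of these inputs occur after the output they are meant to explain, and PARSIM [4] deletes them.

He, Ziemann, Rojas, Qin and Hjalmarsson [1] recently combined PARSIM with five weightings and two realizations. They proved error bounds for white inputs and also simulated a colored input. In their framework the first step can be exchanged with everything else held fixed. This invites a basic question: when does deleting the non-causal terms improve the final model?

### A. Related Work

Both [1] and [5], citing [4], report that PARSIM estimates the Hankel-like matrix with smaller variance than the classical projection. Weighted least-squares is proposed in [5] to improve each row further. Structural constraints on the regression were considered earlier in [7].

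Asymptotic variances of classical SIMs are derived in [8]–[10], and we follow these works in linearizing the SVD and the realization. The closest comparison is due to Chiuso [11]. He shows that predictor-based identification is equivalent to CVA for white inputs, and that an optimized version is no worse for colored inputs. The innovation estimation method studied below is due to Qin and Ljung [6], who introduced it to handle feedback. We know of no exact comparison of these regressions with PARSIM, and of no earlier proof that PARSIM can increase the variance.

Regarding efficiency, CVA matches maximum likelihood when there are no inputs and both horizons grow [12]. Weighted null space fitting [13] pursues efficiency by replacing the SVD with weighted least-squares. Our last result keeps the SVD and the ordinary shift-invariance step. It draws on the idea of optimal instruments [14] and on a classical zero-location property of minimum-norm polynomials [15].

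### B. Contributions

(1) We express the first-order difference between PARSIM and the projection as one triangular truncation. For generic systems, PARSIM never strictly dominates.

(2) We give an exact determinant rule for MOESP type pole estimates. It favors the projection on the colored-input benchmark of [1]. For CVA, the variance ratio is unbounded in both directions.

(3) We prove that innovation estimation dominates both methods for every admissible weighting and both realizations. For single-output systems, it admits a weighting that gives efficient poles at any fixed future horizon exceeding the order.

### C. Structure

Section II states the problem and Section III recalls the algorithms. Section IV treats the regression, and Section V the resulting models. Sections VI and VII contain a discussion and the conclusion. Proofs are in the Appendix.

### D. Notations

(1) We write $\langle a,b\rangle=N^{-1}\sum_{t=1}^N a_tb_t^\top$. Blocks are indexed from zero, and $\operatorname{tril}$ deletes the blocks above the diagonal. Transposition does not conjugate, and the variance of a centered complex variable is $\mathbb E|\cdot|^2$.

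(2) $X=\tilde O(\epsilon_N)$ means that for every $m$ there are $m_1,m_2$ with $\mathbb P(\|X\|>m_1\epsilon_N\log^{m_2}N)\le m_1N^{-m}$ for all $N\ge3$.

(3) The forward shift is $q$. The Hardy space of the unit disc is $H^2$, with norm $\|\cdot\|_2$. A row vector $\beta$ is identified with the polynomial $\sum_i\beta_iz^i$.

## II. Problem Formulation

### A. Models and Assumptions

Consider the system of order $n$, with $n_u$ inputs and $n_y$ outputs,

$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t .$$

Put $A_K=A-KC$, $h_0=I$ and $h_j=CA^{j-1}K$ for $j\ge1$.

**Assumption 1.**

(1) $A$ and $A_K$ are Schur stable, $(A,[B\ K])$ is controllable and $(A,C)$ is observable.

(2) The input satisfies $\sum_{l\ge0}d_lu_{t-l}=\nu_t$ with $d_0=I$. Both $d(z)=\sum_l d_lz^l$ and its inverse are analytic near the closed unit disc.

(3) $\{e_t\}$ and $\{\nu_t\}$ are mutually independent, i.i.d., centered Gaussian sequences with covariances $\Sigma_e,\Sigma_\nu\succ0$. All signals are stationary.

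The input is called AR($m$) if $d_l=0$ for $l>m$. In particular, white inputs are AR(1).

**Assumption 2.** The future horizon $f>n$ is fixed. The past horizon $p=O(\log N)$ tends to infinity and satisfies $\|A_K^p\|+\sum_{l>p}\|d_l\|=O(N^{-2})$.

### B. Problem Formulation

**Problem 1.** Fix the horizons, the weighting and the realization. For which systems and inputs does PARSIM have a smaller asymptotic variance than the projection, and how large can the difference be?

Asymptotic variance always means the variance of the limit law of $\sqrt N$ times the error.

## III. A Recap of the Algorithms

Let $\phi_t$ stack $y_{t-1},u_{t-1},\dots,y_{t-p},u_{t-p}$, and let $\Sigma_p=\mathbb E\phi_t\phi_t^\top$. Let $y_f$ stack $y_t,\dots,y_{t+f-1}$, and define $u_f,e_f,\nu_f$ likewise. Then

$$y_f=\mathcal H\phi_t+G_fu_f+H_fe_f+\Gamma A_K^px_{t-p},\qquad \mathcal H=\Gamma L_p. \tag{1}$$

Here $\Gamma$ has block rows $CA^i$ and $L_p$ has block columns $A_K^l[K\ B]$. The matrices $G_f$ and $H_f$ are block lower triangular, with $(H_f)_{ij}=h_{i-j}$.

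### A. Step 1: Regression

Block row $i$ of $\hat{\mathcal H}$ is the coefficient of $\phi_t$ in an ordinary least-squares regression of $y_{t+i}$ over $t=1,\dots,N$.

| Method | Label | Regressors besides $\phi_t$ |
|---|---|---|
| Projection | pro | $u_t,\dots,u_{t+f-1}$ |
| PARSIM | par | $u_t,\dots,u_{t+i}$ |
| Innovation estimation | inn | $u_t,\dots,u_{t+i}$ and the residuals of rows $0,\dots,i-1$ |

The first two are the estimators in [1]. The symbol $\bullet$ stands for any of the three labels.

### B. Step 2: Weighted SVD

If $\hat U\hat\Sigma\hat V^\top$ is the rank-$n$ truncated SVD of $W_1\hat{\mathcal H}W_2$, set $\hat\Gamma=W_1^{-1}\hat U\hat\Sigma^{1/2}$ and $\hat L=\hat\Sigma^{1/2}\hat V^\top W_2^{-1}$.

**Definition 1.** Put $Q_1=W_1^\top W_1$ and $Q_2=W_2W_2^\top$. The weighting is *admissible* if $Q_j=\bar Q_j+\tilde O(N^{-1/2})$ for deterministic symmetric $\bar Q_j$ with eigenvalues in a fixed compact subset of $(0,\infty)$, and

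$$M_N=(\Gamma^\top\bar Q_1\Gamma)^{-1}\Gamma^\top\bar Q_1\to M,\qquad R_N=\bar Q_2L_p^\top(L_p\bar Q_2L_p^\top)^{-1}\to R .$$

The second limit is in $\ell^2$, after padding with zeros. Thus $M\Gamma=I$ and $L_\infty R=I$.

The five weightings in [1, Table I] are admissible (Appendix C). The CVA weighting has $\bar Q_1=\operatorname{Cov}(y_f\mid u_f)^{-1}$ and $\bar Q_2=\operatorname{Cov}(\phi_t\mid u_f)$.

### C. Step 3: Realization

The *MOESP type* realization sets $\hat A=(\hat\Gamma^-)^\dagger\hat\Gamma^+$, where $\Gamma^-$ and $\Gamma^+$ omit the last and the first block row, respectively. It reads $\hat C$ from $\hat\Gamma$ and $\hat B$ from $\hat L$.

The *CVA type* realization forms $\hat x_t=\hat L\phi_t$. It regresses $y_t$ on $\hat x_t$, and $\hat x_{t+1}$ on $(\hat x_t,u_t)$.

## IV. Variance Analysis of the Regressions

### A. The Lead Term

Define $S_s=\langle e_t,\nu_{t+s}\rangle\Sigma_\nu^{-1}$. Split the block Toeplitz matrix $(S_{k-j})_{j,k=0}^{f-1}$ into its strictly upper triangular part $\mathcal S_+$ and the remainder $\mathcal S_-$. Let $\mathcal D$ have block rows

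$$\mathcal D_k=[\,0\ \ d_{k+1}\ \ 0\ \ d_{k+2}\ \cdots],\qquad k=0,\dots,f-1,$$

partitioned like $\phi_t$. In limiting statements, $\mathcal D$ and $\phi_t$ contain all lags.

**Theorem 1.** Under Assumptions 1 and 2,

$$\hat{\mathcal H}^\bullet-\mathcal H=\Xi+\Lambda^\bullet\mathcal D+\tilde O(1/N),$$

where $\Xi=H_f\big(\langle e_f,\phi\rangle\Sigma_p^{-1}+\mathcal S_-\mathcal D\big)$ and

$$\Lambda^{\rm pro}=H_f\mathcal S_+,\qquad \Lambda^{\rm par}=\operatorname{tril}(H_f\mathcal S_+),\qquad \Lambda^{\rm inn}=0 .$$

Any fixed finite set of entries of $\sqrt N\,\Xi$ and the tuple $\sqrt N(S_1,\dots,S_{f-1})$ converge jointly to two independent centered Gaussian vectors. The second is nondegenerate.

*Proof.* See Appendix A.

We call $\Lambda^\bullet\mathcal D$ the *lead term*, since it correlates each innovation with later inputs. Assumptions 1 and 2 remain in force below.

### B. Comparison of the Covariances

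For a matrix $\Phi$ with finitely many nonzero columns, let $V^\bullet(\Phi)$ be the asymptotic variance of $\operatorname{trace}(\Phi^\top\hat{\mathcal H}^\bullet)$.

**Theorem 2.**

(1) If the input is AR(1), the three estimates agree up to $\tilde O(1/N)$.

(2) If $K=0$, then $V^{\rm inn}=V^{\rm par}\le V^{\rm pro}$.

(3) If $CA^{f-2}K\ne0$ and the input is not AR(1), there are $\Phi,\Phi'$ with
$$V^{\rm par}(\Phi)>V^{\rm pro}(\Phi),\qquad V^{\rm par}(\Phi')<V^{\rm pro}(\Phi').$$

*Proof.* See Appendix B.

**Remark 1.** Domination fails even for single entries. Take $n=n_u=n_y=1$, $f=3$, $h_1=1$ and $d(z)=1+0.4z^2-0.2z^3$. For the coefficient of $u_{t-1}$ in row 1, the lead term is $0.2S_1-0.2S_2$ under the projection and $0.4S_1$ under PARSIM. Since $S_1$ and $S_2$ are uncorrelated with equal variance, PARSIM doubles the excess variance.

## V. Variance Analysis of the Realizations

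### A. A Uniformly Better First Step

**Theorem 3.** Fix an admissible weighting and either realization. Let $\theta(A,B,C)$ be a vector of similarity invariants, differentiable at the true system. Then $\sqrt N(\hat\theta^\bullet-\theta)$ converges in law to $\mathcal N(0,V^\bullet)$, and

$$V^{\rm inn}\preceq V^{\rm pro},\qquad V^{\rm inn}\preceq V^{\rm par}.$$

For AR(1) inputs the three covariances coincide.

*Proof.* See Appendix C.

From now on $n_y=1$, $\lambda$ is a simple eigenvalue of $A$, and $V^\bullet$ is the asymptotic variance of its estimate. The eigenvector $v$ is normalized by $Cv=1$.

### B. MOESP Type Realization

**Theorem 4.** Let the input be AR(2), and use the MOESP type realization with any admissible weighting. There is $\vartheta\in[0,1]$ such that

$$\frac{V^{\rm par}}{V^{\rm pro}}=1+\vartheta\,\det A\,(\det A-2\det A_K),\qquad \frac{V^{\rm inn}}{V^{\rm pro}}=1-\vartheta\,(\det A_K)^2 .$$

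Moreover, $\vartheta>0$ if and only if $d_2r_u\neq0$, where $r_u$ is the part of $Rv$ in the position of $u_{t-1}$. In that case PARSIM strictly improves on the projection if and only if

$$|\det A-\det A_K|<|\det A_K|. \tag{2}$$

The ratio $V^{\rm par}/V^{\rm pro}$ is always less than 4, and this constant is sharp.

*Proof.* See Appendix D.

Condition (2) is the same for all simple poles, future horizons, weightings and noise levels.

### C. CVA Type Realization

**Theorem 5.** Let $n=n_u=1$, $A=\lambda$, $A_K=\mu$, $B\ne0$, $C=1$ and $d(z)=1+d_2z^2$. With the CVA weighting and the CVA type realization,

$$\lim_{d_2\uparrow1}\ \lim_{f\to\infty}\frac{V^{\rm par}}{V^{\rm pro}}=\frac{(1-\lambda\mu)^2(1-\mu^2)+\lambda^2\mu^2(\lambda-\mu)^2}{(1-\lambda\mu)^2(1-\mu^2)+\lambda^2(1-\mu^2)^2}. \tag{3}$$

Consequently, over first-order systems, AR(2) inputs and finite future horizons, the ratio has supremum $\infty$ and infimum $0$.

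*Proof.* See Appendix E.

### D. Attaining the Cramér–Rao Bound

Let $a(z)=\det(zI-A)$ and $c(z)=\det(zI-A_K)$. The Cramér–Rao bound below refers to the model $a(q)y=b(q)u+c(q)e$, with $a,c$ monic of degree $n$ and $\deg b\le n$. The feedthrough is treated as unknown because all three regressions estimate it.

**Theorem 6.**

(1) Let $A$ have distinct eigenvalues. For every input in Assumption 1 and every $f>n$, there is an admissible weighting, computable from the data, with which innovation estimation and the MOESP type realization attain the Cramér–Rao bound jointly for all poles.

(2) Let $n=n_u=1$, let $B,K,A_K$ be nonzero, and let the input be AR(2) with $d_2\ne0$. For each of the other five combinations of regression and realization, the infimum of the pole variance over all $f$ and all admissible weightings is strictly above the bound.

*Proof.* See Appendix F.

## VI. Discussions

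### A. Why Fewer Regressors Can Hurt

The Gauss–Markov argument for deleting redundant regressors concerns a single regression, with white errors or generalized least-squares. Our results do not contradict it. Here the errors are serially correlated, the fit is unweighted, and the realization combines different rows.

The error in row $i$ contains $e_t,\dots,e_{t+i}$. The inputs $u_{t+1},\dots,u_{t+i}$ are causal for the output, but they come after some of these innovations. The projection passes the resulting chance correlations through $H_f$, so they can cancel when rows are combined. Truncating each row at a different place can destroy this cancellation.

### B. The Benchmark Example

The colored-input example in [1] has $A=0.7$, $A_K=-0.5$ and $d(z)=1-0.5z+0.9z^2$. For the MOESP type realization, Theorem 4 gives

$$V^{\rm inn}:V^{\rm pro}:V^{\rm par}=(1-0.25\vartheta):1:(1+1.19\vartheta).$$

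Thus no admissible weighting and no future horizon makes PARSIM better than the projection. The ordering is strict for the OKID, N4SID, MOESP and CVA weightings (Appendix E), although $\vartheta$ may be small. Theorem 6 also applies, so exactly one of the six combinations can be made efficient on this example.

### C. Scope

The constants in the remainder of Theorem 1 depend on the system, the input and $f$. The comparisons therefore concern large samples. Theorems 1–3 cover multivariable systems, whereas Theorems 4–6 concern the poles of single-output systems. We make no efficiency claim for $\hat B$.

## VII. Conclusion

Enforcing a causal model truncates the lead term without eliminating it. This changes nothing to first order for AR(1) inputs, and for AR(2) inputs it can already raise or lower the variance by any factor. Adding estimated innovations as regressors eliminates the term. It is therefore the best of the three first steps even without feedback.

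## Appendix A. Proof of Theorem 1

*Step 1 (Sample moments).* The spectral densities of $(y,u)$ and $(u,e)$ are bounded and uniformly positive definite. Hence $\Sigma_p$ and $\Sigma_p^{-1}$ are bounded uniformly in $p$. By stability of $A$ and $A_K$, the strict pasts of these two processes are Riesz bases of the same space.

For a standard Gaussian vector $\xi$ and symmetric $P$, the Hanson–Wright inequality [16] bounds $|\xi^\top P\xi-\operatorname{trace}P|$ by a constant times $\|P\|_F\sqrt s+\|P\|s$, with probability at least $1-2e^{-s}$. Our signals have bounded spectral densities and $O(\log N)$ coordinates. Polarization and a union bound therefore put each sample second-moment matrix within $\tilde O(N^{-1/2})$ of its mean. Shifting the summation range by at most $f$ changes it by $\tilde O(1/N)$.

Let $T_d=(d_{j-k})_{j\ge k}$ be block lower triangular, and define

$$\tilde\nu_f=T_du_f+\mathcal D\phi_t,\qquad \tilde e_f=H_f^{-1}(y_f-\mathcal H\phi_t-G_fu_f).$$

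By (1) and Assumption 2, these differ from $\nu_f$ and $e_f$ by $\tilde O(N^{-2})$, uniformly in $t\le N$. Denote their blocks by $\tilde\nu_k$ and $\tilde e_k$, and put $\Delta=\langle e_f,\phi\rangle\Sigma_p^{-1}$.

*Step 2 (Projection and PARSIM).* Suppose row $i$ uses inputs up to time $t+m$, where $m=f-1$ or $m=i$. Its coefficient error is the regression coefficient of $(H_f\tilde e_f)_i$.

Change the regressors invertibly to $(\phi_t,\tilde\nu_0,\dots,\tilde\nu_m)$. Their Gram matrix is $\operatorname{diag}(\Sigma_p,\Sigma_\nu,\dots,\Sigma_\nu)+\tilde O(N^{-1/2})$, and their cross moments with $\tilde e_f$ are $\tilde O(N^{-1/2})$. Up to $\tilde O(1/N)$, the coefficients are therefore $(H_f\Delta)_i$ on $\phi_t$ and $(H_f(\mathcal S_-+\mathcal S_+))_{ik}$ on $\tilde\nu_k$. In the original regressors, the coefficient of $\phi_t$ becomes

$$(H_f\Delta)_i+\sum_{k=0}^m\big(H_f(\mathcal S_-+\mathcal S_+)\big)_{ik}\mathcal D_k .$$

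Since $H_f\mathcal S_-$ is block lower triangular, both expansions follow.

*Step 3 (Innovation estimation).* By induction, the regressors of row $i$ span the same sample space as $(\phi_t,u_t,\dots,u_{t+i},y_t,\dots,y_{t+i-1})$. This space is also spanned by $(\phi_t,\tilde\nu_0,\dots,\tilde\nu_i,\tilde e_0,\dots,\tilde e_{i-1})$, and it contains $y_{t+i}-\tilde e_i$. The residual $\hat e_i$ is thus the residual of $\tilde e_i$. As in Step 2,

$$\hat e_f=(I-J)\tilde e_f-\Delta'\phi_t-\mathcal S'\tilde\nu_f .$$

Here $J=\tilde O(N^{-1/2})$ is strictly block lower triangular, $\Delta'=\Delta+\tilde O(1/N)$, and $\mathcal S'=\mathcal S_-+\tilde O(1/N)$ is block lower triangular. Hence

$$y_f=\mathcal H\phi_t+G_fu_f+H_f(I-J)^{-1}\big(\hat e_f+(\Delta'+\mathcal S'\mathcal D)\phi_t+\mathcal S'T_du_f\big).$$

Row $i$ of this identity is $\hat e_i$ plus a combination of the regressors of row $i$, so it is the fitted regression. Its coefficient of $\phi_t$ is $\mathcal H+\Xi+\tilde O(1/N)$.

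*Step 4 (Limit law).* Let $\mathcal P_t$ be the closed span of $\{u_s:s\le t\}$ and $\{e_s:s<t\}$. Suppose $r_N\to r$ in $\ell^2$. By the Riesz basis property, $\phi_t^\top\Sigma_p^{-1}r_N$ converges in $L^2$ to the unique element of the strict past whose covariance with the infinite vector $\phi_t$ is $r$. Thus, whenever $\Phi_N\to\Phi$ in $\ell^2$,

$$\sqrt N\operatorname{trace}\Phi_N^\top(\Xi+\Lambda^\bullet\mathcal D)=N^{-1/2}\sum_{t=1}^Ne_t^\top(\psi_t+\ell_t^\bullet)+o_P(1). \tag{4}$$

The stationary process $\psi_t$ comes from $\Xi$ and has coordinates in $\mathcal P_t$. The process $\ell^\bullet_t$ comes from the lead term and is linear in $\nu_{t+1},\dots,\nu_{t+f-1}$.

The summands, and their finite-$p$ versions, are martingale differences for the filtration generated by all inputs and by $\{e_s:s\le t\}$. Their orthogonality justifies the $L^2$ replacement in (4). Square-integrable stationary ergodic martingale differences obey the central limit theorem [17]. Finally, $\psi_t$ is uncorrelated with every $\nu_{t+s}$, $s\ge1$, and the products $e_t\nu_{t+s}^\top$ have a nonsingular joint covariance. This proves independence and nondegeneracy. ∎

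## Appendix B. Proof of Theorem 2

For an AR(1) input, $\mathcal D_k=0$ for $k\ge1$. Block column 0 of $\mathcal S_+$ is zero, so all lead terms vanish. If $K=0$, then $H_f=I$ and $\Lambda^{\rm par}=0$. This proves (1) and (2).

For (3), note that $\mathcal D_1\ne0$. Block row 0 of the lead term is zero for PARSIM and equals $\sum_{s\ge1}S_s\mathcal D_s$ for the projection. This gives $\Phi'$.

Let $\mathcal U^\bullet$ be the finite-dimensional space swept out by $\Lambda^\bullet\mathcal D$ as $S_1,\dots,S_{f-1}$ range over all matrices. It suffices to show $\mathcal U^{\rm par}\not\subset\mathcal U^{\rm pro}$. Some finitely supported $\Phi$ then annihilates $\mathcal U^{\rm pro}$ but not $\mathcal U^{\rm par}$, and Theorem 1 gives $V^{\rm par}(\Phi)>V^{\rm inn}(\Phi)=V^{\rm pro}(\Phi)$.

Let $m\ge1$ be the largest $k\le f-1$ with $\mathcal D_k\ne0$. Choose $S_m$ with $h_{f-1}S_m\mathcal D_m\ne0$, and set the other $S_s$ to zero. Then $X=\Lambda^{\rm par}\mathcal D$ has block rows $0$ for $i<m$ and $h_iS_m\mathcal D_m$ for $i\ge m$. In particular $X\ne0$. Suppose $X=H_f\mathcal S_+'\mathcal D$ for some $S'_1,\dots,S'_{f-1}$.

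If $m=f-1$, the last block row of $H_f^{-1}X$ is nonzero. The last block row of $\mathcal S_+'\mathcal D$ is zero, a contradiction.

If $m<f-1$, then $d_l=0$ for $l>m+1$. Block row $j$ of $\mathcal S'_+\mathcal D$ is then block row 0 with its first $j$ lags removed. Block row 0 equals that of $X$, which is zero. So $X=0$, again a contradiction. ∎

## Appendix C. Proof of Theorem 3

*Step 1 (Standard weightings).* In [1, Table I], $\bar Q_1$ is independent of $N$. The matrix $\bar Q_2$ is $I$, $\Sigma_p$, $\Sigma_{p|u}$ or $\Sigma_{p|u}\Sigma_p^{-1}\Sigma_{p|u}$, where $\Sigma_{p|u}=\operatorname{Cov}(\phi_t\mid u_f)$. Both $\Sigma_p$ and $\Sigma_{p|u}$ are finite sections of bounded, uniformly positive operators on $\ell^2$, so they and their inverses converge strongly. Together with Step 1 of Appendix A, this gives admissibility.

*Step 2 (SVD).* Write $\delta\mathcal H=\hat{\mathcal H}-\mathcal H=\tilde O(N^{-1/2})$. The rank-$n$ matrix $W_1\mathcal HW_2$ has its $n$th singular value bounded below with the required probability. By Wedin's theorem [18], $\hat V\hat V^\top$ is within $\tilde O(N^{-1/2})$ of the projector onto the range of $W_2^\top L_p^\top$. Therefore

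$$\hat R:=W_2\hat V\hat V^\top W_2^\top L_p^\top(L_pQ_2L_p^\top)^{-1}=R_N+\tilde O(N^{-1/2}).$$

The matrix $\hat{\mathcal H}\hat R(L_p\hat R)^{-1}=\Gamma+\delta\mathcal HR_N+\tilde O(1/N)$ has rank $n$, and its columns lie in the range of $\hat\Gamma$. It is thus $\hat\Gamma$ in some state basis. By transposition, $\hat L=L_p+M_N\delta\mathcal H+\tilde O(1/N)$ in a possibly different basis.

*Step 3 (Realizations).* The following expansions hold up to $\tilde O(1/N)$. For the MOESP type use the first basis and the identity $\hat L=(\hat\Gamma^\top Q_1\hat\Gamma)^{-1}\hat\Gamma^\top Q_1\hat{\mathcal H}$. Then

$$\delta\Gamma=\delta\mathcal HR_N,\quad \delta L=M_N(\delta\mathcal H-\delta\Gamma L_p),\quad \delta A=(\Gamma^-)^\dagger(\delta\Gamma^+-\delta\Gamma^-A). \tag{5}$$

For the CVA type use the second basis, so $\delta L=M_N\delta\mathcal H$. Let $\chi_t$ stack $x_t$ and $u_t$. Its covariance $\Sigma_\chi$ is nonsingular by controllability. Substituting $\hat x_t=x_t+\delta L\phi_t$ gives

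$$[\delta A\ \ \delta B]=\big(K\langle e,\chi\rangle+\delta L\,\mathbb E\phi_1\chi_0^\top-A\,\delta L\,\mathbb E\phi_0\chi_0^\top\big)\Sigma_\chi^{-1}, \tag{6}$$

and $\delta C=(\langle e,x\rangle-C\,\delta L\,\mathbb E\phi_0x_0^\top)(\mathbb Ex_0x_0^\top)^{-1}$.

Since $\chi_t$ has coordinates in $\mathcal P_t$, every linear combination of these errors has the form (4). The process $\psi_t$ is the same for the three regressions and is uncorrelated with $\ell_t^\bullet$. Moreover $\ell^{\rm inn}_t=0$, and every $\ell_t^\bullet$ vanishes for AR(1) inputs. The delta method completes the proof. ∎

## Appendix D. Pole Errors and Proof of Theorem 4

Write $\sigma^2=\Sigma_e$ and $H(z)=\sum_jh_jz^{-j}=c(z)/a(z)$. By (4),

$$V^\bullet=\sigma^2\big(\mathbb E|\psi|^2+\mathbb E|\ell^\bullet|^2\big),\qquad \psi=\psi_0\in\mathcal P_0 .$$

We describe $\psi$ by the function

$$g_\psi(z)=\sum_{l\ge0}\mathbb E\left[\psi\begin{pmatrix}u_{-l}\\ e_{-l}\end{pmatrix}\right]z^l ,$$

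which determines it uniquely. For $r\in\ell^2$, take any $\zeta$ with $\mathbb E\phi_0\zeta=r$. Let $\rho_r$ be the same series for $\zeta$, summed over $l\ge1$. The map $r\mapsto\rho_r$ is a bijection from $\ell^2$ onto vector-valued $zH^2$. Also,

$$L_\infty r=\mathbb Ex_0\zeta=\mathcal C(\rho_r),\qquad \mathcal C(\rho):=\sum_{l\ge1}A^{l-1}[B\ K]\rho_l ,$$

and $\mathcal C(w\rho)=w(A)\mathcal C(\rho)$ for every polynomial $w$.

Let $\tilde v^\top$ be the left eigenvector for $\lambda$ with $\tilde v^\top v=1$. Define $\omega$ and $r$ as follows.

- MOESP type: $\omega=\tilde v^\top(\Gamma^-)^\dagger$ and $r=Rv$.
- CVA type: $\omega=\tilde v^\top M$ and $r=\mathbb E\phi_0\zeta$, where $\zeta=\chi_0^\top\Sigma_\chi^{-1}(v^\top\ 0)^\top$.

In both cases $C\omega(A)=\tilde v^\top$ and $L_\infty r=v$.

**Lemma 1.** There is a polynomial $w$ with $(z-\lambda)\omega=aw$ and $w(\lambda)a'(\lambda)=1$. For both realizations, $g_\psi=cw\rho_r$.

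*Proof.* Put $\alpha=(z-\lambda)\omega$. Then $C\alpha(A)=0$, so observability makes $\alpha$ a multiple of $a$. Also $w(\lambda)a'(\lambda)=\omega(\lambda)=C\omega(A)v=1$.

Let $\zeta_t^0$ be the element of the strict past whose covariance with $\phi_t$ is $r$. Row $j$ of $(\Delta+\mathcal S_-\mathcal D)r$ is, to first order, $\langle e_{t+j},\zeta_t^{(j)}\rangle$, where

$$\zeta_t^{(j)}=\zeta^0_t+\sum_{k\le j}\nu_{t+k}^\top\Sigma_\nu^{-1}\mathcal D_kr .$$

This variable has covariance $r$ with $\phi_t$ and $\mathcal D_kr$ with $\nu_{t+k}$, $k\le j$. Since $\nu_f=T_du_f+\mathcal D\phi_t$, it is uncorrelated with $u_t,\dots,u_{t+j}$. Hence $\zeta^{(j)}_{-j}$ has generating function $z^j\rho_r$. For any row $\beta$, the term $\beta\,\Xi r$ therefore contributes $[\beta H]_+\rho_r$ to $g_\psi$, where $[\cdot]_+$ is the polynomial part.

For the MOESP type, (5) gives $\delta\lambda=\tilde v^\top\delta A\,v=\alpha\,\delta\mathcal H\,r$, and $\alpha H=cw$ is a polynomial.

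For the CVA type, (6) gives

$$\delta\lambda=\tilde v^\top K\langle e,\zeta\rangle+\omega\,\delta\mathcal H\,(r^+-\lambda r),\qquad r^+=\mathbb E\phi_1\zeta .$$

Since $\zeta$ is uncorrelated with $u_0$ and $e_0$, we have $g_\zeta=\rho_r$ and $\rho_{r^+}=z\rho_r$. Furthermore,

$$\omega H-[\omega H]_+=C\omega(A)(zI-A)^{-1}K=\tilde v^\top K/(z-\lambda).$$

The total multiplier of $\rho_r$ is thus

$$\tilde v^\top K+(z-\lambda)[\omega H]_+=\alpha H=cw.\qquad∎ \tag{7}$$

**Lemma 2** (cf. [15]). For the MOESP type, $w$ has no zero in the closed unit disc.

*Proof.* The vector $\omega$ is the minimum-norm solution of $\omega\Gamma^-=\tilde v^\top$. It is therefore orthogonal in $H^2$ to all multiples of $a$ of degree at most $f-2$. If $w(z_0)=0$, put $P=\omega/(z-z_0)$. Then $(z-\lambda)P$ is such a multiple.

Let $s$ be the mean of $z$ on the unit circle under the density proportional to $|P|^2$, so $|s|<1$. Orthogonality reads $z_0(\bar s-\bar\lambda)=1-\bar\lambda s$. Since $|1-\bar\lambda s|>|s-\lambda|$, we get $|z_0|>1$. ∎

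**Lemma 3.** Every real $R$ with columns in $\ell^2$ and $L_\infty R=I$ arises from an admissible weighting.

*Proof.* Let $R^{(p)}$ be the truncation of $R$ to $p$ lags. For large $N$, set

$$R_N=R^{(p)}(L_pR^{(p)})^{-1},\qquad Q_2=R_NR_N^\top+I-L_p^\dagger L_p,\qquad Q_1=I.$$

Then $Q_2L_p^\top=R_N$ and $L_pR_N=I$. For $x=x'+L_p^\top y$ with $x'\in\ker L_p$, we have $x^\top Q_2x=|R_N^\top x'+y|^2+|x'|^2$. Since $R_N$ and $L_p$ are bounded, this is uniformly equivalent to $|x|^2$. ∎

*Proof of Theorem 4.* We first treat both realizations. Let $r_u$ be the part of $r$ in the position of $u_{t-1}$. For an AR(2) input, $\mathcal D_1r=d_2r_u$ and $\mathcal D_k=0$ for $k\ge2$. For the CVA type, also $\mathcal D_1r^+=d_2\mathbb Eu_0\zeta=0$.

Block column 1 of $H_f\mathcal S_+$ is $(h_iS_1)_i$, and $\operatorname{tril}$ deletes only its top entry. Therefore $\ell^\bullet=\gamma^\bullet\nu_1^\top\Sigma_\nu^{-1}d_2r_u$, with $\gamma^{\rm inn}=0$ and

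$$\begin{array}{lll}\text{MOESP type:}&\gamma^{\rm pro}=c(0)w(0),&\gamma^{\rm par}=(c(0)-a(0))w(0),\\[2pt] \text{CVA type:}&\gamma^{\rm pro}=-\lambda\sum_{i\ge0}\omega_ih_i,&\gamma^{\rm par}=-\lambda\sum_{i\ge1}\omega_ih_i .\end{array} \tag{8}$$

Split $\rho_r$ into its components $\rho^u$ and $\rho^e$, and define

$$\Omega(z)=z\begin{pmatrix}\Sigma_\nu^{-1/2}d(1/z)\rho^u(z)\\ \sigma^{-1}\rho^e(z)\end{pmatrix}\in H^2,\qquad \tau=|\Omega(0)|^2=|\Sigma_\nu^{-1/2}d_2r_u|^2 .$$

For $l\ge0$, $\mathbb E\nu_{-l}\psi$ is the coefficient of $z^l$ in $d(1/z)g_\psi^u(z)$. The only negative power in this series is $c(0)w(0)d_2r_uz^{-1}$. Expanding $\psi$ in $\{\nu_{-l}\}_{l\ge0}$ and $\{e_{-l}\}_{l\ge1}$, Parseval's identity gives

$$V^\bullet/\sigma^2=\|cw\Omega\|_2^2+\big(|\gamma^\bullet|^2-|c(0)w(0)|^2\big)\tau . \tag{9}$$

For the MOESP type put $\vartheta=|w(0)|^2\tau/\|cw\Omega\|_2^2$. Since $a(0)=(-1)^n\det A$ and $c(0)=(-1)^n\det A_K$, the two ratios follow from (8) and (9).

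The reversed polynomial $c^*(z)=z^nc(1/z)$ has $c^*(0)=1$ and $|c^*|=|c|$ on the unit circle. So $\|cw\Omega\|_2^2=\|c^*w\Omega\|_2^2\ge|w(0)|^2\tau$, that is, $\vartheta\le1$. By Lemma 2, $\vartheta>0$ exactly when $\tau>0$. Both determinants have modulus below one, which gives the bound 4.

For sharpness, take $n=n_u=1$ and $B\ne0$. By Lemmas 2 and 3 we may choose $\rho^e=0$ and $\rho^u$ proportional to $z/(dc^*w)$, scaled so that $\mathcal C(\rho)=v$. Then $\vartheta=d_2^2$. Letting $d_2\to1$, $A\to1$ and $A_K\to-1$ sends the ratio to 4. ∎

## Appendix E. First-order Systems and Proof of Theorem 5

*Step 1 (A covariance kernel).* Write $\sigma_\nu^2=\Sigma_\nu$, $X(z)=\sum_{l\ge1}z^{l-1}u_{-l}$ and $E(z)=\sum_{l\ge1}z^{l-1}e_{-l}$. Then $x_0=BX(\lambda)+KE(\lambda)$.

A scalar stationary Gaussian process is reversible. Hence $\nu'_s=u_s+d_1u_{s+1}+d_2u_{s+2}$ is white with variance $\sigma_\nu^2$ and independent of later inputs. With a tilde denoting the residual given $u_0$,

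$$d(z)\tilde X(z)=\tilde u_{-1}+\sum_{l\ge2}z^{l-1}\nu'_{-l}.$$

The Levinson recursion gives $\operatorname{Var}\tilde u_{-1}=\kappa\sigma_\nu^2$, where $\kappa=(1-d_2^2)^{-1}$. For real $z,z'\in(-1,1)$ it follows that

$$k(z,z'):=\mathbb E\tilde X(z)\tilde X(z')=\frac{\sigma_\nu^2}{d(z)d(z')}\Big(\kappa+\frac{zz'}{1-zz'}\Big). \tag{10}$$

*Step 2 (The limit in $f$).* We have $\operatorname{Cov}(y_f\mid u_f)=\operatorname{Var}(x_t\mid u_f)\Gamma\Gamma^\top+\sigma^2H_fH_f^\top$. By the Sherman–Morrison formula, $\omega$ is proportional to $\Gamma^\top(H_fH_f^\top)^{-1}$. Since $H_f^{-1}\Gamma=(\mu^i)_i$ and $\omega\Gamma=1$,

$$[\omega H]_+=\frac{\sum_{i<f}\mu^iz^i}{\sum_{i<f}\mu^{2i}}\longrightarrow\frac{1-\mu^2}{1-\mu z}$$

uniformly on the unit circle. With $K=\lambda-\mu$, identity (7) gives

$$cw\to(1-\lambda\mu)\frac{z-\mu}{1-\mu z},$$

which has constant modulus $1-\lambda\mu$ on the circle.

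The first column of $H_f^{-1}$ is $(1,-K,-K\mu,\dots)^\top$, so $\omega_0\to1-\lambda\mu$. Also $\sum_i\omega_ih_i\to1-\mu^2$. By (8),

$$\gamma^{\rm pro}\to-\lambda(1-\mu^2),\qquad \gamma^{\rm par}\to-\lambda\mu(\lambda-\mu).$$

The function $\Omega$ does not depend on $f$. The Parseval argument before (9), applied to $\zeta$, gives $\|\Omega\|_2^2=\mathbb E\zeta^2+\tau$. Writing $\gamma_\infty^\bullet$ for the two limits above, (9) yields

$$V^\bullet/\sigma^2\to(1-\lambda\mu)^2\big(\mathbb E\zeta^2+(1-\mu^2)\tau\big)+(\gamma_\infty^\bullet)^2\tau .$$

*Step 3 (The limit in $d_2$).* Here $\zeta=\tilde x_0/\operatorname{Var}\tilde x_0$. By (10),

$$\frac{\tau}{\mathbb E\zeta^2}=\frac{d_2^2B^2k(\lambda,0)^2}{\sigma_\nu^2\big(B^2k(\lambda,\lambda)+K^2\sigma^2/(1-\lambda^2)\big)}\to\infty\qquad(d_2\uparrow1),$$

because the numerator has order $\kappa^2$ and the denominator order $\kappa$. This proves (3). Its right side diverges as $\mu\to-1$ for fixed $\lambda\neq0$, and equals $1-\lambda^2$ when $\mu=\lambda$. ∎

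*Strictness in Section VI-B.* We need $r_u\ne0$. For OKID, $r_u$ is a positive multiple of $B$. For N4SID, it is a positive multiple of $B\sum_{l\ge0}\lambda^l\mathbb Eu_0u_l$. This sum is positive because $\operatorname{Re}(1-\lambda z)^{-1}>0$ on the circle. For MOESP and CVA, it is a positive multiple of $\operatorname{Cov}(u_{-1},x_0\mid u_f)$, which equals $B\sigma_\nu^2/d(\lambda)$ by the backward recursion in Step 1.

## Appendix F. Proof of Theorem 6

Let $\pi$ be the gradient of the one-step predictor at time 0. Its components for $a_j$, $b_j$ and $c_j$ are

$$-\frac{q^j}{c(q)}y_0\ \ (j<n),\qquad \frac{q^j}{c(q)}u_0\ \ (j\le n),\qquad \frac{q^j}{c(q)}e_0\ \ (j<n).$$

The Fisher information per sample is $\sigma^{-2}\mathbb E\pi\pi^\top$ [19]. It is nonsingular. Indeed, a null direction would make $\delta a(z)\,C(zI-A)^{-1}[B\ K]$ a polynomial with $\deg\delta a<n$. Minimality then forces $\delta a=0$, and hence $\delta b=\delta c=0$.

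Put $\psi^\star=\pi^\top(\mathbb E\pi\pi^\top)^{-1}\nabla\lambda$, so that $V_{\rm CR}=\sigma^2\mathbb E|\psi^\star|^2$.

**Lemma 4.** An element $\psi\in\mathcal P_0$ satisfies $\mathbb E\psi\pi=\nabla\lambda$ if and only if $g_\psi=c\eta$ with $\eta\in zH^2$ and $\mathcal C(\eta)=v/a'(\lambda)$.

*Proof.* Let $\eta_l$ be the Fourier coefficients of $\eta=g_\psi/c$ on the unit circle. The conditions for $b$ and $c$ say that $\eta^u_l=0$ for $-n\le l\le0$ and $\eta^e_l=0$ for $-n<l\le0$. The coefficients of $g_\psi$ satisfy

$$g_l=\eta_{l-n}+c_{n-1}\eta_{l-n+1}+\dots+c_0\eta_l,$$

with $g_l^u=0$ for $l<0$ and $g^e_l=0$ for $l\le0$. By downward induction, these conditions are equivalent to $\eta\in zH^2$.

Since $\partial\lambda/\partial a_j=-\lambda^j/a'(\lambda)$, the conditions for $a$ then read $CA^j\mathcal C(\eta)=\lambda^j/a'(\lambda)$ for $j<n$. By observability this means $\mathcal C(\eta)=v/a'(\lambda)$. ∎

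By Lemma 1, each of the six combinations has $\eta=w\rho_r$ and $\mathcal C(\eta)=w(A)v=v/a'(\lambda)$. Thus $\psi-\psi^\star$ is orthogonal to $\pi$, and

$$V^\bullet=V_{\rm CR}+\sigma^2\mathbb E|\psi-\psi^\star|^2+\sigma^2\mathbb E|\ell^\bullet|^2 . \tag{11}$$

*Proof of (1).* Write $g_{\psi^\star}=c\eta^\star$. For the MOESP type, $w$ does not depend on the weighting. By Lemma 2, $\rho=\eta^\star/w$ belongs to $zH^2$ and $w(A)$ is invertible. Hence $\mathcal C(\rho)=w(A)^{-1}v/a'(\lambda)=v$.

Let $r$ correspond to $\rho$, and define $R$ by $Rv=r$ for each of the $n$ eigenvectors. Conjugate poles give conjugate vectors, so $R$ is real, and $L_\infty R=I$. Lemma 3 supplies a weighting with $\psi=\psi^\star$ for every pole. Since $\ell^{\rm inn}=0$, the joint limit law is the efficient one.

It remains to compute this weighting from data. Fix the observer canonical basis. Expansion (5), with identity weighting and $\hat K$ read from $\hat L$, estimates $(A,B,C,K)$ to within $\tilde O(N^{-1/2})$. The residuals of row 0 estimate $\sigma^2$ to the same accuracy. The first $\lceil\log^2N\rceil$ sample autocovariances do so for the input spectral density in the supremum norm.

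The matrix $R$ is locally Lipschitz in these quantities, with values in $\ell^2$. Its construction uses only simple eigenpairs, inverses of nonsingular matrices, integration, projection onto $H^2$, and multiplication by bounded functions on the circle, including $1/(cw)$. Substituting the estimates into Lemma 3 therefore changes $Q_2$ by $\tilde O(N^{-1/2})$, as Definition 1 permits.

*Proof of (2).* Take $C=1$ and $\mu=A_K$. Since $x_0=(q-\mu)^{-1}(Bu_0+Ky_0)$ and $K\ne0$, the variable $\psi^\star$ is a nonzero multiple of the residual of $x_0$ given $u_0$, $X(\mu)$ and $E(\mu)$.

Consider the continuous linear map $\mathcal T\psi=(\mathbb E\psi u_{-1},\ \mathbb E\psi e_{-1})$. Put

$$m=\frac{\mu^2}{1-\mu^2},\qquad \epsilon=m-\frac{\lambda\mu}{1-\lambda\mu}=\frac{\mu(\mu-\lambda)}{(1-\mu^2)(1-\lambda\mu)}\ne0 .$$

Use (10) for $X$, and its white-noise version with $d=1$ and $\kappa=1$ for $E$. This shows that $\mathcal T\psi^\star$ is a nonzero multiple of

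$$\epsilon\left(\frac{Bk(\lambda,0)}{\kappa+m},\ \frac{K\sigma^2}{1+m}\right). \tag{12}$$

For the CVA type, Lemma 1 places $\mathcal T\psi$ on the fixed line spanned by $(Bk(\lambda,0),K\sigma^2)$. Both coordinates are nonzero and $\kappa>1$, so (12) is off this line. The middle term of (11) is therefore bounded away from zero, uniformly in the regression, the weighting and $f$.

For the MOESP type, $\mathbb E\psi u_{-1}=-\mu w(0)r_u$. By (8),

$$\mathbb E|\ell^{\rm pro}|^2=\frac{d_2^2}{\sigma_\nu^2}(\mathbb E\psi u_{-1})^2,\qquad \mathbb E|\ell^{\rm par}|^2=\frac{K^2d_2^2}{\mu^2\sigma_\nu^2}(\mathbb E\psi u_{-1})^2 .$$

Suppose the middle term of (11) tends to zero along some sequence of horizons and weightings. Then $\mathbb E\psi u_{-1}\to\mathbb E\psi^\star u_{-1}$, which is nonzero by (12). The last term of (11) then has a positive limit for both the projection and PARSIM. Hence the infimum exceeds $V_{\rm CR}$ in all five cases. ∎
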